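# The finite element Smith predictor on nonuniform meshes: trapped modes and a one-third law for the unstable roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toledo-Zucco, Gouaisbaut and Chapput implement predictor feedback through a structure-preserving, piecewise linear finite element model of the input delay, with equidistant nodes. This model is stable on every mesh. We ask whether the closed loop is stable on every sufficiently fine mesh. For a controllable single-input pair $(A,B)$ with $A+BK$ Hurwitz, the answer is yes if and only if $KA^2=0$. Fine uniform meshes always give a stable loop. When $KA^2\ne0$, shortening one suitably placed element by any fixed ratio destabilizes the loop for all large controller orders $N$. If $KA^2\ne0$ and the relative element lengths are i.i.d. with a bounded density compactly supported in $(0,\infty)$, the number of unstable roots divided by $N$ tends to $1/3$ in probability. The unstable modes grow slowly. Recomputing one gain from a Sylvester equation restores stability on all fine meshes.

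## I. INTRODUCTION

Predictor feedback compensates an input delay through an integral of past inputs [2], [3], [4]. Approximating this integral is delicate, since arbitrarily accurate quadrature rules can destabilize the loop [5], [6]. The cause is a poor approximation at high frequencies, and the known remedies use filters or suitable strictly proper approximations [7], [8], [9]. Sufficient conditions for the stability of approximated backstepping laws are given in [10].

Toledo-Zucco, Gouaisbaut and Chapput [1] evaluate the integral on a finite element model of the transport equation. This model is strictly proper, and its energy balance makes it stable at every order. They take equidistant nodes and certify each closed loop by a linear matrix inequality (LMI). A later Galerkin design [11] is proved stable for the reduced model. Neither work examines the placement of the nodes.

Irregular grids are known to reflect and trap numerical waves [12], [13], and numerical boundary conditions can amplify them [14]. Disordered chains with open ends have exponentially weakly damped modes [15], and feedback can destabilize weakly damped modes by spillover [16]. These works do not determine what happens to the predictor, whose boundaries are dissipative and whose smooth kernel is almost orthogonal to the trapped waves.

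In this article, we show that the stability of the controller of [1] at high order depends on the regularity of the mesh. We characterize the plants for which all fine meshes are safe, and we count the unstable roots on random meshes. To our knowledge, both results are new. The count uses a change of variables in the spirit of Kunz and Souillard [17] and Ducatez [18]. Ducatez also obtains a spatial threshold, at the midpoint of a chain, by comparing the two end values of a localized mode.

Section II states the problem and summarizes the results. Section III studies the approximation on an arbitrary mesh. Section IV contains the theorems and their proofs. Sections V and VI give examples and conclusions.

### Notation

We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|$ for the norm of $L^2(0,D)$. The standard basis of $\mathbb C^N$ is $e_0,\dots,e_M$, with $N=M+1$. A vector is identified with the piecewise linear function having these nodal values. Constants $C,c>0$ may change from line to line and do not depend on $N$ or on node indices.

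## II. PROBLEM FORMULATION

### A. System in open loop

Consider
$$\dot X(t)=AX(t)+BU(t-D),\qquad X(t)\in\mathbb R^n,\quad U(t)\in\mathbb R. \tag{1}$$
Throughout, $D>0$ is fixed, $(A,B)$ is controllable and $A+BK$ is Hurwitz. The predictor feedback is
$$U(t)=Ke^{AD}X(t)+\int_0^Dk(\zeta)U(t-D+\zeta)\,d\zeta,\qquad k(\zeta)=Ke^{A(D-\zeta)}B.$$
By controllability, $k''\equiv0$ if and only if $KA^2=0$.

### B. System in closed loop

Take nodes $0=\zeta_0<\dots<\zeta_M=D$. Put $h_j=\zeta_j-\zeta_{j-1}$ and $\bar h=\max_j h_j$, and let $\phi$ be the vector of hat functions. The controller of [1] is
$$E_d\dot{\hat u}=A_d\hat u+e_MU,\qquad U=K_1\hat u+K_2X, \tag{2}$$
with
$$E_d=\int_0^D\phi\phi^\top,\quad A_d=\tfrac12\big(J-e_0e_0^\top-e_Me_M^\top\big),\quad K_1=\int_0^Dk\phi^\top,\quad K_2=Ke^{AD}.$$
Here $J$ has $1$ on the superdiagonal, $-1$ on the subdiagonal and $0$ elsewhere. On every mesh,
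$$\tfrac{d}{dt}\|\hat u\|^2=U^2-\hat u_0^2-(\hat u_M-U)^2. \tag{3}$$

The loop (1), (2) is a retarded system with characteristic function
$$\Delta(s)=\det(sI-A)\,P(s)\,\big(1-\rho(s)-Z(s)\big), \tag{4}$$
where
$$P(s)=\det(sI-E_d^{-1}A_d),\quad \rho(s)=K_2(sI-A)^{-1}Be^{-sD},\quad Z(s)=K_1(sE_d-A_d)^{-1}e_M.$$
A *root* is a zero of $\Delta$, counted with multiplicity. The loop is *stable* (exponentially) if all roots have negative real part. It is *unstable* if some root has positive real part.

### C. Problem statement

The balance (3) holds wherever the nodes are placed, and the scheme is consistent as $\bar h\to0$. Do these two properties make the loop stable on all sufficiently fine meshes?

### D. Main results

- Fine meshes give a stable loop if they are uniform or if $KA^2=0$ (Theorem 1).
- If $KA^2\neq0$, one short element can destabilize an arbitrarily fine, otherwise uniform mesh (Theorem 2 and Corollary 1).
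- If $KA^2\ne0$, random meshes as in the abstract give $(1/3+o(1))N$ unstable roots, in probability (Theorem 3).
- A different gain $K_1$ gives stability on all fine meshes (Theorem 4).

The number $1/3$ has a simple origin. A mode $\psi$ trapped at $\zeta=xD$ has end values $|\psi_0|\approx e^{-\gamma Nx}$ and $|\psi_M|\approx e^{-\gamma N(1-x)}$. Its damping is quadratic in these values, while its displacement by the feedback is linear in $\psi_M$. The feedback therefore dominates when $2x>1-x$, which is two thirds of the interval. There it pushes half of the modes to the right.

## III. NUMERICAL APPROXIMATION ON AN ARBITRARY MESH

### A. Element equations

Put $x_j=sh_j/3$. A *solution* is a sequence $y_j=(u_j,w_j)^\top$ with
$$w_{j-1}=-2x_ju_{j-1}+(1-x_j)u_j,\qquad w_j=(1+x_j)u_{j-1}+2x_ju_j.$$
For $x_j\ne1$, this reads
$$y_j=T(x_j)y_{j-1},\qquad T(x)=\frac1{1-x}\begin{bmatrix}2x&1\\1+3x^2&2x\end{bmatrix}. \tag{5}$$
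Row by row, $(sE_d-A_d)u=Ue_M$ says that $u$ comes from a solution with $w_0=u_0$ and $u_M+w_M=2U$.

Summing over the elements shows that every solution satisfies
$$\operatorname{Re}(\bar u_jw_j)-\operatorname{Re}(\bar u_0w_0)=2\operatorname{Re}s\int_0^{\zeta_j}|u|^2 \tag{6}$$
and, for every piecewise linear $v$,
$$\int_0^D(sv+v')u=\tfrac12v_M(u_M+w_M)-\tfrac12v_0(u_0+w_0). \tag{7}$$

If $u\neq0$, $U=0$ and $\operatorname{Re}s\ge0$, then (6) forces $\operatorname{Re}s=0$ and $y_0=0$, which contradicts (5). Thus $P$ is Hurwitz. For $u^s=(sE_d-A_d)^{-1}e_M$, identity (6) becomes
$$2\operatorname{Re}s\,\|u^s\|^2+|u^s_0|^2+|u^s_M-1|^2=1. \tag{8}$$

We often use meshes of the form
$$h_j=h\ell_j,\qquad h=D\Big/\sum_j\ell_j,\qquad 0<\ell_-\le\ell_j\le\ell_+, \tag{9}$$
with $\ell_\pm$ fixed. We then put $z=sh/3$ and $\mathcal E=6E_d/h$, so that $x_j=z\ell_j$ and
$$2(sE_d-A_d)=H(z)+e_0e_0^\top+e_Me_M^\top,\qquad H(z)=z\mathcal E-J. \tag{10}$$
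Note that $\ell_-I\le\mathcal E\le6\ell_+I$.

### B. Low and high frequencies

**Lemma 1.** As $\bar h\to0$, the polynomial $P$ eventually has no zero in any given compact set. Moreover, $u^s(\zeta)\to e^{-s(D-\zeta)}$ and $\Delta/P\to\det(sI-A-BK)$, uniformly in $\zeta$ and locally uniformly in $s\in\mathbb C$.

*Proof.* We have $T(x)(1,1)^\top=e^{3x}(1,1)^\top+O(x^2)$ and $|T(x)|\le1+C|x|$ for small $x$. The solution starting at $(1,1)^\top$ is therefore $e^{s\zeta_j}(1,1)^\top+O(\bar h)$. This gives the first two claims. It follows that $Z\to K(sI-A)^{-1}(I-e^{AD}e^{-sD})B$, which we insert in (4). ∎

**Lemma 2.** Consider meshes with $\bar h\to0$, each having a root $s$ with $\operatorname{Re}s\ge0$. Then $KA^2\ne0$, $\bar h\|u^s\|\to\infty$ and $\operatorname{Re}s=o(\bar h^2)$. For meshes (9), $z$ stays bounded.

*Proof.* Lemma 1 gives $|s|\to\infty$, so $Z(s)=1-\rho(s)\to1$. Let $\varepsilon$ be the difference between $e^{A(D-\zeta)}B$ and its piecewise linear interpolant. Testing (7) with this interpolant gives
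$$Z(s)=K(sI-A)^{-1}\Big[B-e^{AD}Bu_0^s+\int_0^D(s\varepsilon+\varepsilon')u^s\Big]. \tag{11}$$
By (8), $|u^s_0|\le1$. If $KA^2=0$, then $K(sI-A)^{-1}e^{A(D-\zeta)}B$ is affine in $\zeta$. The integral contributes nothing and $Z(s)\to0$, a contradiction.

In general, (11) gives $|Z(s)|\le C/|s|+C(\bar h+1/|s|)\,\bar h\|u^s\|$. Hence $\bar h\|u^s\|\to\infty$, and (8) gives $\operatorname{Re}s=o(\bar h^2)$. Finally, (10) shows that $u^s$ is bounded when $|z|$ is large. ∎

### C. Action of the gain on a localized solution

Define
$$d_j=u_j-w_j,\qquad \sigma(u)=\sum_{j=1}^Mx_j^2(d_j-d_{j-1}).$$

**Lemma 3.** On meshes (9), for $c\le|z|\le C$, every solution and every index $m$ satisfy
$$K_1u=\frac{h^3k''(\zeta_m)}{72z^3}\sigma(u)+O\Big(h^4\sum_j(1+|j-m|)^3|u_j|\Big)+O\big(h(|y_0|+|y_M|)\big).$$

*Proof.* Put $\xi=\zeta-\zeta_m$ and $b=|y_0|+|y_M|$. Taking $v=1$ and $v=\xi$ in (7) shows that $\int u$ and $\int\xi u$ are $O(hb)$.

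The interpolant of $\xi^2$ is $\xi^2+\varepsilon$, where $\varepsilon=(\zeta-\zeta_{j-1})(\zeta_j-\zeta)$ on element $j$. Also, $d_j-d_{j-1}=2(u_j-u_{j-1})-3x_j(u_j+u_{j-1})$. Thus (7) gives
$$s\int\xi^2u=\int\varepsilon(u'-su)+O(b)=\frac1{12}\sum_jh_j^2(d_j-d_{j-1})+O(b).$$
It remains to expand $k$ to second order at $\zeta_m$ in $K_1u=\int ku$. ∎

## IV. CLOSED-LOOP STABILITY

### A. Uniform meshes

**Theorem 1.** For every sufficiently fine mesh, all roots satisfy $\operatorname{Re}s\le\bar h^2$. If, in addition, the mesh is uniform or $KA^2=0$, the loop is stable.

*Proof.* By Lemma 2, only the uniform case $\ell_j=1$ remains. Suppose that there are roots with $\operatorname{Re}s\ge0$ for arbitrarily large $N$. Then $|z|\le C$ and $0\le\operatorname{Re}z\le C/N$. Put
$$r^2=1+3z^2,\qquad \lambda_\pm=\frac{2z\pm r}{1-z},$$
with the sign of $r$ chosen so that $|\lambda_+|\ge|\lambda_-|$. Since $|\lambda_+\lambda_-|=|1+z|/|1-z|$, we have $|\lambda_+|\ge1$ and $|\lambda_-|\le1+C/N$.

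Let $a_j=ru_j+w_j$ and $b_j=ru_j-w_j$. By (5),
$$a_j=\lambda_+a_{j-1},\qquad b_j=\lambda_-b_{j-1},\qquad u_j=\lambda_-u_{j-1}+\frac{a_{j-1}}{1-z}. \tag{12}$$
On any run of unit elements between nodes $j'$ and $j''$, this gives $|a_j|\le|a_{j''}|$ and then
$$|u_j|\le CN(|y_{j'}|+|y_{j''}|). \tag{13}$$
For $u=u^s$, the vectors $y_0$ and $y_M$ are bounded by (8). Hence $\|u^s\|\le CN$, contradicting Lemma 2. ∎

### B. One short element

Fix $\ell\in(0,1)$. Take $\ell_m=\ell$ and $\ell_j=1$ for $j\ne m$. Let $\nu_*>1/\sqrt3$ solve
$$(r_*+\ell\nu_*)(r_*+3\ell\nu_*)=1,\qquad r_*=\sqrt{3\nu_*^2-1}.$$
There is exactly one solution, because the left side increases from $\ell^2$ to infinity. Define
$$q=\frac{2\nu_*-r_*}{\sqrt{1+\nu_*^2}}\in(0,1),\qquad \theta=\frac\pi2+\arctan\nu_*,\qquad \varphi=\arctan(\ell\nu_*),$$
$$\theta_0=\arctan r_*+\frac\varphi2-\frac\pi4,\qquad p=M-m,\qquad \delta=\frac1N+N^3(q^p+q^{2m-p}).$$

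**Theorem 2.** There are $C,c_0>0$ such that the following holds for all large $N$.

1. If $m\le N/3-C$, the loop is stable.
2. If $\delta\le1$, there is a conjugate pair of roots with
$$\operatorname{Re}s=-c_0h^2q^p\big[k''(\zeta_m)\cos(p\theta+\theta_0)+O(\delta)\big], \tag{14}$$
and all other roots have negative real part.

*Proof. Step 1: only one frequency matters.* Consider a sequence of roots with $\operatorname{Re}s\ge0$, $\operatorname{Im}s\ge0$ and $N\to\infty$. For $u^s$, relations (8) and (12) bound $b_{m-1}$ and $a_m$. These are two linear forms in $y_{m-1}$, with determinant $W/(1-\ell z)$, where
$$W=1+(r+\ell z)(r+3\ell z).$$
If $W$ stayed away from zero along a subsequence, $y_{m-1}$ and $y_m$ would be bounded, and (13) would contradict Lemma 2.

Hence $W=0$ at every limit point $(z,r)=(i\nu,r)$. If $r$ is real there, then $\operatorname{Re}W\ge1-\ell^2>0$. So $r=i\sqrt{3\nu^2-1}$ and $\nu=\nu_*$. Thus $z\to i\nu_*$.

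*Step 2: the equation near $i\nu_*$.* Put $t=z-i\nu_*$ and take the branch with $r(i\nu_*)=ir_*$. At $t=0$ we have $\lambda_\pm=q^{\mp1}e^{i\theta}$ and $r'=3\nu_*/r_*>0$. We can therefore fix a small disc on which $|\lambda_-|$ and $|\lambda_+|^{-1}$ are at most $q_1=q^{0.9}$, and $\operatorname{Re}r$ has the sign of $\operatorname{Re}z$.

The eigenvectors of $T(z)$ are $v_\pm=(1,\pm r)^\top$. Normalize the solution with $w_0=u_0$ by
$$y_{m-1}=v_++\epsilon v_-,\qquad \epsilon=\frac{r-1}{r+1}\Big(\frac{\lambda_-}{\lambda_+}\Big)^{m-1}.$$
Then $y_m=\alpha v_++\beta v_-$, where $\alpha,\beta$ are bounded and
$$\alpha=\frac{W}{2r(1-\ell z)}+O(\epsilon)=\alpha_1t+O(|t|^2+|\epsilon|).$$
Since $W'(i\nu_*)$ is a positive multiple of $i$, the constant $\alpha_1$ is a positive multiple of $e^{i\varphi}$. With $\tilde\alpha=\alpha\lambda_+^p$, we have
$$2U=(1+r)\tilde\alpha+(1-r)\beta\lambda_-^p,\qquad |y_j|\le Cq_1^{|j-m|}+C|\tilde\alpha|q_1^{M-j}. \tag{15}$$

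By Cramer's rule, $U/u_0$ is a nonzero constant times $P(s)/\prod_j(1-x_j)$. The roots in the disc are therefore the zeros of
$$f=2(1-\rho)U-2K_1u.$$
By (15), $|K_1u|\le Ch(1+|\tilde\alpha|)$. At a root with $\operatorname{Re}s\ge0$ we have $\rho=O(h)$, and so $|\tilde\alpha|\le C$.

*Step 3: first claim.* At such a root, (6) gives
$$c|\lambda_+|^{-2m}\le|u_0|^2\le\operatorname{Re}(\bar u_mw_m)=-|\beta|^2\operatorname{Re}r+O(\alpha)\le C|\lambda_+|^{-p}.$$
Hence $M-3m=p-2m\le C$.

*Step 4: second claim.* If $\delta\le1$, such a root satisfies $|t|\le C(q_1^p+q_1^{2m})=o(N^{-2})$. It suffices to study the disc $|t|\le N^{-2}$. There $\rho=O(h)$, and $\lambda_\pm^j=q^{\mp j}e^{ij\theta}(1+O(h))$ for $j\le N$.

Put $\vartheta=\pi/2+\varphi$. At $t=\epsilon=0$, we have $\beta=i(2\ell\nu_*+r_*)/(1-i\ell\nu_*)=e^{i\vartheta}$. The sum defining $\sigma$ telescopes:
$$z^{-2}\sigma(u)=d_M-d_0+(\ell^2-1)(d_m-d_{m-1}).$$
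Lemma 3 and (15) now give
$$2K_1u=h^3k''(\zeta_m)\mu_2+O(h^4+h|\tilde\alpha|+q^p+q^m),$$
where
$$\mu_2=\frac{\ell^2-1}{18\nu_*}\,e^{i\vartheta/2}\operatorname{Im}\big((1+ir_*)e^{i\vartheta/2}\big).$$
This is a negative multiple of $e^{i\vartheta/2}$. Since $q^m\le q^p+q^{2m-p}$, we obtain
$$f=(1+ir_*)\alpha_1q^{-p}e^{ip\theta}\,t\,(1+O(h))-h^3\big(k''(\zeta_m)\mu_2+O(\delta)\big).$$
By Rouché's theorem, $f$ has exactly one zero in this disc. Solving for $t$ and using $s=3z/h$ gives (14), with $c_0=3|\mu_2|/|(1+ir_*)\alpha_1|$. ∎

**Corollary 1.** The loop is stable on all sufficiently fine meshes if and only if $KA^2=0$. If $KA^2\ne0$, then for every $\ell\in(0,1)$ and all large $N$, some position $m$ of the short element makes the loop unstable. For all but countably many $\ell$, the proportion of such positions tends to $1/3$.

*Proof.* Theorem 1 covers $KA^2=0$. Otherwise $k''$ has finitely many zeros in $[0,D]$. Choose $x\in(1/3,1)$ with $k''(xD)\ne0$. For $m=xN+O(1)$, we have $\delta=O(1/N)$.

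Since $0<r_*<1$, we have $2\pi/3<\theta<3\pi/4$. Among any three consecutive $p$, the cosine in (14) therefore takes a value above $\cos(3\pi/8)$ and a value below $-\cos(3\pi/8)$. One of these gives instability.

Finally, $\theta$ is strictly monotone in $\ell$, so $\theta/\pi$ is irrational for all but countably many $\ell$. Then $p\theta$ is equidistributed modulo $2\pi$, and Theorem 2 gives the proportion $\frac23\cdot\frac12$. ∎

*Remark 1.* If $k''(D)=KA^2B\ne0$, the same argument applies with $N^3q^p$ comparable to a small constant. It gives a root with $\operatorname{Re}s\ge cN^{-5}$ for all large $N$.

### C. Random meshes

**Theorem 3.** Assume $KA^2\ne0$. In (9), let $\ell_1,\dots,\ell_M$ be independent with a common bounded density on $[\ell_-,\ell_+]$, not depending on $N$. Then
$$\frac1N\,\#\{\text{roots with }\operatorname{Re}s>0\}\longrightarrow\frac13\qquad\text{in probability as }N\to\infty.$$

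*Proof.* We use Lemmas 4–6 of the Appendix.

*Step 1: modes and their positions.* A *frequency* is a number $\nu$ with $H(i\nu)\psi=0$ for some *mode* $\psi$, normalized by $\psi^*\mathcal E\psi=1$. Modes are solutions with $w_0=w_M=0$. The $N$ frequencies are real, simple and symmetric about zero. The eigenvalues of $-iJ$ are $2\cos(j\pi/(N+1))$. By the min-max principle, $|\nu|\le2/\ell_-$, and at most $C(\eta N+1)$ frequencies satisfy $|\nu|<\eta$.

Let $\pi_m(\nu)>0$ be the fraction of $\|\psi\|^2$ carried by element $m$. Define the random measure
$$\mu=\frac2N\sum_{\nu>0}\sum_m\pi_m(\nu)\,\delta_{(\nu,m)}.$$
For an interval $\mathcal I$ of elements, let $\mathcal E_{\mathcal I}$ be their contribution to $\mathcal E$. The sum of $\pi_m(\nu)$ over $m\in\mathcal I$ and all frequencies is $\operatorname{tr}(\mathcal E^{-1}\mathcal E_{\mathcal I})$. This matrix has spectrum in $[0,1]$ and rank $|\mathcal I|+1$, and at least $|\mathcal I|-1$ of its eigenvalues equal $1$. Hence
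$$\mu(m\in\mathcal I)=(|\mathcal I|+O(1))/N. \tag{16}$$

Fix $\eta>0$; constants may now depend on it. Call $(\nu,m)$ *admissible* if $\nu\ge\eta$ and $m/N$ lies in
$$I_\eta=\{x\in[\eta,1-\eta]:\ |x-\tfrac13|\ge\eta,\ |k''(xD)|\ge\eta\}.$$
The mass of the other pairs tends to zero as $N\to\infty$ and then $\eta\to0$.

*Step 2: most admissible pairs are good.* Let $H^-$ and $H^+$ be the principal submatrices of $H(i\nu)$ on the nodes $0,\dots,m-2$ and $m+1,\dots,M$. Put $\chi=(H^+)^{-1}e_M$, extended by zero. Since $H^+$ is skew-Hermitian, $\chi_M$ is purely imaginary. An admissible pair is *good* if:

- **(G1)** $|(H^\pm)^{-1}|\le N^2$.
- **(G2)** $\sum_j(1+|j-m|)^3|\psi_j|\le N^{1/4}$ and $\pi_m(\nu)\ge N^{-2}$.
- **(G3)** $|\psi_0|,|\psi_M|,|\chi_{m+1}|\le e^{-\sqrt N}$ and $|\chi|\le N^{1/4}|1+\chi_M|$.
- **(G4)** $|\psi_M|\le e^{-\sqrt N}|\psi_0|^2$ if $m<N/3$, and $|\psi_0|^2\le e^{-\sqrt N}|\psi_M|$ if $m>N/3$.
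- **(G5)** $|\sigma(\psi)|\ge N^{-1/4}$.

We claim that the set $\mathcal B$ of admissible pairs that are not good satisfies $\mathbb E\mu(\mathcal B)\to0$. First-order perturbation theory gives
$$\partial\nu/\partial\ell_m=-\nu\,\pi_m(\nu)/\ell_m<0. \tag{17}$$
Moreover, $\det H(i\nu)$ has degree at most two in $\ell_m$, and by (17) it does not vanish identically. Changing the variable $\ell_m$ to $\nu$ therefore yields
$$\mathbb E\mu(\mathcal B)\le\frac CN\sum_m\int_\eta^{2/\ell_-}\mathbb P\big\{(\nu,m)\in\mathcal B\text{ for some }\ell_m\in[\ell_-,\ell_+]\big\}\,d\nu.$$
Inside this probability, $\nu$ is deterministic and the lengths $\ell_j$, $j\ne m$, are independent.

The matrices $H^\pm$ do not involve $\ell_m$, and (G1) fails only on a set of $\nu$ of measure $O(1/N)$. For the other conditions, dominated convergence lets us fix $\nu$. All the following estimates are uniform in $m/N\in I_\eta$.

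Apply Lemma 5 with $\Lambda=\log N$ to three solutions:

- the one running forward from $y_0=(1,0)^\top$ to node $m-1$;
- the one running backward from $y_M=(1,0)^\top$ to node $m$;
- the one running forward from $y_m=(0,1)^\top$ to node $M$.

The mode is proportional to the first two on the respective sides of element $m$. Outside an event of probability $o(1)$, and whatever $\ell_m$ is, it therefore satisfies
$$|y_j|\le C\Lambda e^{-\gamma|j-m|/2},\qquad c/\Lambda\le|y_m|\le C,$$
$$\log|\psi_0|=-\gamma m+o(N),\qquad \log|\psi_M|=-\gamma(M-m)+o(N).$$
The vector $\chi$ comes from the third solution, scaled so that $w_M=1$. Its final vector has norm $|1+\chi_M|$, which is at most $1+N^2$ under (G1). This proves (G2)–(G4).

For (G5), append to $y_j$ a coordinate obeying $\sigma_j=\sigma_{j-1}+x_j^2(d_j-d_{j-1})$. The transfer matrix becomes
$$\hat T(x)=\begin{bmatrix}T(x)&0\\x^2(1,-1)(T(x)-I)&1\end{bmatrix}. \tag{18}$$
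Let $\xi$ be the first solution at node $m-21$, started with $\sigma_0=0$. Let $\xi'$ be the second at node $m$, started with $\sigma_M=0$. Scale both so that $|y|=1$. By Lemma 5, they lie in a compact set with probability arbitrarily close to one, uniformly in $m$ and $N$. They are independent of $\Pi=\hat T(x_{m-1})\cdots\hat T(x_{m-20})$.

If $\nu$ is a frequency, then for some $\alpha\in\mathbb C$,
$$\hat T(x_m)\Pi\,\xi=\alpha\xi'+(0,0,\tilde\sigma)^\top,\qquad |\tilde\sigma|=|\sigma(\psi)|/|y_{m-21}|. \tag{19}$$
Let $Q(\xi,\xi',\epsilon)$ be the probability, over the twenty lengths in $\Pi$, that the first equation in (19) holds for some $\alpha$, some $\ell_m\in[\ell_-,\ell_+]$ and some $|\tilde\sigma|\le\epsilon$. This is a closed condition, with $\alpha$ bounded, so $Q$ is upper semicontinuous.

For $\epsilon=0$, the condition places $\Pi\xi$ in the image of $(\alpha,x)\mapsto\alpha\hat T(x)^{-1}\xi'$. This image lies in a proper algebraic subset of $\mathbb C^3$, so $Q(\xi,\xi',0)=0$ by Lemma 4(a). By compactness, $Q\to0$ as $\epsilon\to0$, uniformly on compact sets. Since $|y_{m-21}|\ge c/\Lambda$, condition (G5) and the claim follow.

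*Step 3: each good pair produces a root.* By the law of large numbers, we may work on an event of probability tending to one on which $\max_m|\zeta_m-mD/N|=o(1)$. Lemma 3 then gives, uniformly over good pairs,
$$K_1\psi=\frac{ih^3k''(mD/N)}{72\nu^3}\,\sigma(\psi)(1+o(1)),\qquad |K_1\psi|\ge cN^{-13/4}. \tag{20}$$

The frequency $\nu$ is isolated. If another one lies at distance $\epsilon$, a combination $v$ of the two modes has $|v|=1$, $v_m=0$ and $|H(i\nu)v|\le C\epsilon$. By (G1), the part of $v$ to the right of node $m$ is $O(N^2\epsilon)$. Row $m$ gives the same bound for $v_{m-1}$, and then (G1) bounds the rest by $O(N^4\epsilon)$. Thus $\epsilon\ge cN^{-4}$.

Put $t=z-i\nu$ and work on the disc $|t|\le e^{-\sqrt N/2}$. Write $\mathsf n$ for any quantity that is smaller than every power of $1/N$. We have $H(z)^{-1}=\psi\psi^*/t+R(z)$, where $R$ and $R'$ are polynomially bounded in $N$. Define
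$$\kappa=\frac{2K_1}{1-\rho},\qquad G(z)=I+\begin{bmatrix}e_0^\top\\e_M^\top-\kappa\end{bmatrix}R(z)\begin{bmatrix}e_0&e_M\end{bmatrix}.$$
By (4) and (10), the roots in the disc are the zeros of $\det\big(H+e_0e_0^\top+e_M(e_M^\top-\kappa)\big)$. The matrix determinant lemma turns this into
$$t\det G+G_{22}|\psi_0|^2+(G_{11}\bar\psi_M-G_{12}\bar\psi_0)(\psi_M-\kappa\psi)-G_{21}\bar\psi_M\psi_0=0. \tag{21}$$

The entries of $G$ are polynomially bounded and vary by $\mathsf n$ on the disc. We need three more facts about them.

- Since $R(i\nu)$ is skew-Hermitian, $g=G_{11}(i\nu)$ has real part $1$.
- By Cramer's rule, $t(H^{-1})_{0M}=t\prod_j(1-z\ell_j)/\det H$. This function equals $\psi_0\bar\psi_M$ at $t=0$ and has logarithmic derivative $O(N^5)$. Hence $G_{12}=O(N^5|\psi_0\psi_M|)$.
- By (G3), $H(i\nu)\chi=e_M+\mathsf n$, so $R(i\nu)e_M=\chi-\psi\psi^*\mathcal E\chi+\mathsf n$. Since $|\kappa|=O(N^{-1/2})$, (G3) gives $G_{22}=(1+\chi_M)(1+o(1))$.

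Divide (21) by $\det G=G_{11}G_{22}(1+\mathsf n)$. Rouché's theorem gives exactly one root in the disc, and by (20) it satisfies
$$t=-\frac{|\psi_0|^2}{g}(1+\mathsf n)+\frac{2\bar\psi_MK_1\psi}{1+\chi_M}(1+o(1)). \tag{22}$$

If $m<N/3$, then (G4) gives $\operatorname{Re}t=-|\psi_0|^2(|g|^{-2}+\mathsf n)<0$.

If $m>N/3$, the second term of (22) dominates. Split the last $20\lfloor\sqrt N\rfloor$ elements into blocks of twenty, and let $\sigma^\flat$ be the sum $\sigma$ without these elements. By (G2) and (G5), $\sigma^\flat=\sigma(1+o(1))$. Hence $\arg t=\omega+o(1)$, where
$$\omega(\nu,m)=\arg\frac{i\,k''(mD/N)\,\bar\psi_M\,\sigma^\flat(\psi)}{1+\chi_M}.$$

*Step 4: the angle $\omega$ is equidistributed.* Let $\mathcal A$ be the set of admissible pairs with $m>N/3$. Fix an integer $j\ne0$ and put $Y=\int_{\mathcal A}e^{ij\omega}d\mu$, with integrand zero where $\omega$ is undefined. We show that $\mathbb E|Y|^2\to0$.

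Write $|Y|^2$ as a sum over two pairs $(\nu,m)$ and $(\nu',m')$, and set
$$\tau=\frac{\pi_{m'}(\nu)\,\pi_m(\nu')}{\pi_m(\nu)\,\pi_{m'}(\nu')}.$$
For good pairs with $|m-m'|\ge\sqrt N$, condition (G2) gives $\tau=O(1/N)$. By Step 2 and (16), the terms with $\tau>1/2$ contribute $o(1)$ to $\mathbb E|Y|^2$.

In the remaining terms, $m\ne m'$ and $\nu\ne\nu'$. Change variables from $(\ell_m,\ell_{m'})$ to $(\nu,\nu')$. By (17), the Jacobian is $\nu\nu'\pi_m(\nu)\pi_{m'}(\nu')(1-\tau)/(\ell_m\ell_{m'})$. If $\mathsf f$ denotes the density of the lengths, these terms contribute
$$\frac4{N^2}\sum_{m,m'}\iint\mathbb E\Bigg[\sum_{(\ell_m,\ell_{m'})}\frac{\ell_m\ell_{m'}\mathsf f(\ell_m)\mathsf f(\ell_{m'})}{1-\tau}\,e^{ij(\omega(\nu,m)-\omega(\nu',m'))}\Bigg]\frac{d\nu\,d\nu'}{\nu\nu'}. \tag{23}$$
The expectation is over the other lengths. The inner sum runs over the solutions of $\det H(i\nu)=\det H(i\nu')=0$ with $\tau\le1/2$. These are nondegenerate common zeros of two polynomials of degree at most four, so there are at most sixteen.

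Fix $\nu\ne\nu'$. By (25), the transfer matrix of each final block is a phase times a fixed conjugate of a matrix in $SL_2(\mathbb R)$. Let $\mathcal G$ be generated by these $SL_2(\mathbb R)$ matrices, at both frequencies, and by the remaining lengths outside the blocks. Let $\Phi(\nu)$ be the total phase of the blocks.

The angle $\omega$ is invariant under scaling of the mode, so we may scale by $\psi_0=1$. The set of solutions $(\ell_m,\ell_{m'})$ is $\mathcal G$-measurable. So are the corresponding values of $\tau$, $\sigma^\flat$, $\chi_M$ and $e^{-i\Phi(\nu)}\psi_M$, and likewise for $\nu'$. The modulus of the expectation in (23) is therefore at most
$$C\,\mathbb E\Big|\mathbb E\big[e^{ij(\Phi(\nu')-\Phi(\nu))}\,\big|\,\mathcal G\big]\Big|=C\beta^{\lfloor\sqrt N\rfloor}.$$
Here $\beta$ is the same quantity for a single block, and we used the independence of the blocks. By Lemma 4(b), the conditional law of the phase difference of one block has a density, so $\beta<1$. Dominated convergence in (23) gives $\mathbb E|Y|^2\to0$.

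*Step 5: counting.* By Weyl's criterion, the image of $\mu|_{\mathcal A}$ under $\omega$ is asymptotically uniform on the circle, in probability. By Step 3, half of the mass of $\mathcal A$ produces roots with positive real part, and half produces roots with negative real part, up to $o(1)$. The good pairs with $m<N/3$ produce roots with negative real part.

Distinct frequencies give distinct roots, each frequency has mass $2/N$, and the roots come in conjugate pairs. Given $\epsilon>0$, choose $\eta$ small and use (16). With probability tending to one, we have found at least $(1/3-\epsilon)N$ roots with positive real part and at least $(2/3-\epsilon)N$ with negative real part.

All these roots satisfy $|s|\le CN$ and $|\operatorname{Re}s|\le1/N$. By Lemma 2, so does every root with $\operatorname{Re}s\ge0$. Lemma 6 allows at most $N+o(N)$ roots in this region. At most $(1/3+\epsilon)N+o(N)$ roots can therefore have positive real part. ∎

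### D. A gain that is safe on every fine mesh

The instability enters through the integral in (11). It can be removed by applying the reduction idea of [3], in its Sylvester equation form [19], to the discretized delay.

**Theorem 4.** On every sufficiently fine mesh, the equation
$$A\Gamma-\Gamma E_d^{-1}A_d=e^{AD}Be_0^\top \tag{24}$$
has a unique solution, and (2) with $K_1$ replaced by $K\Gamma$ stabilizes (1).

*Proof.* Fix a circle enclosing the spectrum of $A$. By Lemma 1, the zeros of $P$ lie outside it on fine meshes. The unique solution of (24) is then
$$\Gamma=\frac1{2\pi i}\oint(sI-A)^{-1}e^{AD}Be_0^\top(sI-E_d^{-1}A_d)^{-1}ds.$$
Lemma 1 also shows that $\tilde B=\Gamma E_d^{-1}e_M\to B$. From (24), $(sI-A)\Gamma u^s=\tilde B-e^{AD}Bu_0^s$. The last factor of (4) thus becomes
$$1-K(sI-A)^{-1}\big[\tilde B+e^{AD}B(e^{-sD}-u_0^s)\big].$$
By (8), it equals $1+O(1/|s|)$ for large $s$ with $\operatorname{Re}s\ge0$, uniformly over fine meshes. On compact sets, its product with $\det(sI-A)$ converges to the Hurwitz polynomial $\det(sI-A-BK)$. Since $P$ is Hurwitz, no root has $\operatorname{Re}s\ge0$. ∎

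## V. EXAMPLES

### A. Unstable first-order system [5]

Take $A=B=D=1$ and $K=-2$, as in the first example of [1]. Then $k''(\zeta)=-2e^{1-\zeta}$. For one element of half the usual length, the formulas of Section IV-B give
$$\nu_*^2=\tfrac8{33}(11-\sqrt{88}),\quad q\approx0.705,\quad\theta\approx2.130,\quad\theta_0\approx-0.235,\quad c_0\approx0.0154.$$
Let $m/N$ stay in a compact subinterval of $(1/3,1)$. For large $N$, the loop is unstable when $\cos(p\theta+\theta_0)>C/N$ and stable when $\cos(p\theta+\theta_0)<-C/N$. Both cases occur among any three consecutive positions of the short element.

### B. Third-order systems and integrators

The two third-order plants of [1] have invertible $A$ and $K\ne0$, so $KA^2\ne0$. Their loops are stable on all fine uniform meshes, and unstable with probability tending to one on the random meshes of Theorem 3. On an unstable mesh, the sufficient LMI of [1] is necessarily infeasible for every number of Legendre projections.

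For a single or double integrator, $A^2=0$, and every sufficiently fine mesh gives a stable loop.

## VI. CONCLUSIONS AND FUTURE WORK

Energy preservation and consistency make the finite element predictor stable on all fine meshes only when $KA^2=0$. Otherwise one short element can destabilize it, and on the random meshes considered here asymptotically $N/3$ roots are unstable. Equidistant nodes avoid the problem at high order, and the gain (24) avoids it on all fine meshes without increasing the order.

These results are asymptotic, and we give no explicit threshold for $N$. The growth rates are at most $\bar h^2$, and exponentially small in the regime of Section V-A, so a short simulation may not reveal them. Higher-degree elements, several inputs and the effect of time discretization remain open.

## APPENDIX

### A. Products of transfer matrices

For real $x$,
$$T(ix)=i\,e^{i\arctan x}\begin{bmatrix}1&0\\0&i\end{bmatrix}S(x)\begin{bmatrix}1&0\\0&-i\end{bmatrix},\qquad S(x)=\frac1{\sqrt{1+x^2}}\begin{bmatrix}2x&1\\3x^2-1&2x\end{bmatrix}, \tag{25}$$
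and $S(x)\in SL_2(\mathbb R)$. In this subsection the lengths are as in Theorem 3.

**Lemma 4.** Let $\nu,\nu'>0$ be distinct, and consider a block of twenty elements.

(a) Let $\xi=(y,\sigma)$ with $y\neq0$. The vector $\hat T(i\nu\ell_{20})\cdots\hat T(i\nu\ell_1)\xi$ lies in any given proper algebraic subset of $\mathbb C^3$ with probability zero.

(b) The phase $\sum_j\arctan(\nu\ell_j)$, the product $S(\nu\ell_{20})\cdots S(\nu\ell_1)$, and the same two objects at $\nu'$ have a joint density on $(\mathbb R\times SL_2(\mathbb R))^2$.

*Proof.* Put $\mathcal T(\ell)=(\hat T(i\nu\ell),T(i\nu'\ell))$, for complex $\ell$ outside a finite set. It takes values in $\mathbf G=\mathbf G_1\times GL_2(\mathbb C)$, where $\mathbf G_1$ is the group of invertible $3\times3$ matrices with last column $(0,0,1)^\top$. Note that $\dim\mathbf G=10$.

Let $V_j$ be the Zariski closure in $\mathbf G$ of the products of $2j$ factors. These sets are irreducible, and they increase because $\mathcal T(0)^2=I$. Their dimensions increase strictly until the sequence becomes constant. Thus $V_{10}$ is a closed submonoid of an algebraic group, hence a subgroup. It contains $\mathcal T(\ell)\mathcal T(\ell')^{-1}$, so its Lie algebra $\mathfrak g$ contains $\mathcal T'(\ell)\mathcal T(\ell)^{-1}$.

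Differentiating (18) gives
$$(x^2-1)\hat T'\hat T^{-1}=\begin{bmatrix}3x-1&-2&0\\6x^2-2&-3x-1&0\\b(x)&-b(x)&0\end{bmatrix},\qquad b(x)=3x^3-x^2-4x.$$
The coefficients of the upper left block are multiples of $\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$, $\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$, which generate $\mathfrak{gl}_2$. The coefficient of $x^3$ is nonzero only in the last row, and its brackets give all such rows. So $\mathfrak g$ projects onto the Lie algebra of each factor.

The residue of $\mathcal T'\mathcal T^{-1}$ at $\ell=1/(i\nu')$ also belongs to $\mathfrak g$. It is a nonzero multiple of $\left(0,\left[\begin{smallmatrix}1&-1\\2&-2\end{smallmatrix}\right]\right)$. The ideal $\mathfrak g\cap(0\oplus\mathfrak{gl}_2)$ of $\mathfrak{gl}_2$ thus contains a nonscalar matrix with nonzero trace, and so it equals $\mathfrak{gl}_2$. Therefore $V_{10}=\mathbf G$.

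Since $\mathbf G_1$ acts transitively on $\{y\ne0\}$, a nonzero polynomial evaluated at the vector in (a) is a nonzero rational function of the lengths. This proves (a).

The product of twenty factors $\mathcal T$ has a Jacobian of complex rank ten outside a proper algebraic set, hence at almost every real point. By (25), its projection to $GL_2(\mathbb C)^2$ factors through the real map in (b). That map therefore has rank eight almost everywhere, which proves (b). ∎

**Lemma 5.** Fix $\nu>0$. There is $\gamma>0$ with the following property. Propagate $y_0=(1,0)^\top$ or $(0,1)^\top$ through $L$ elements at $z=i\nu$, forward or backward, and number the resulting vectors $y_0,\dots,y_L$. Then $L^{-1}\log|y_L|\to\gamma$ in probability. Moreover, for all $L$ and $\Lambda\ge1$, with probability at least $1-C\Lambda^{-c}$,
$$|y_{L-j}|\le\Lambda e^{-\gamma j/2}|y_L|\qquad(0\le j\le L).$$

*Proof.* We use the theorems of Furstenberg and Le Page [20, Part A], [21]. Let $S_1,S_2,\dots$ be bounded i.i.d. matrices in $SL_2(\mathbb R)$ whose support generates a noncompact, strongly irreducible closed group. Then their Lyapunov exponent $\gamma$ is positive, and for every $\epsilon>0$ there are $C,c>0$ such that
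$$\sup_{v\in\mathbb R^2,\,|v|=1}\mathbb P\big\{\big|\log|S_j\cdots S_1v|-j\gamma\big|>\epsilon j\big\}\le Ce^{-cj}.$$

By Lemma 4(b), the closed group generated by the matrices $S(\nu\ell)$ has positive Haar measure, so it is $SL_2(\mathbb R)$. The inverse matrices have the same exponent, because $|S^{-1}|=|S|$ on $SL_2(\mathbb R)$. With (25), this gives the first claim.

For the second, condition on $y_{L-j}$ and take $\epsilon=\gamma/2$. The $j$-th inequality fails with probability at most $Ce^{-cj}$. It cannot fail for $j\le c\log\Lambda$, since the matrices and their inverses are bounded. Summing over $j$ finishes the proof. ∎

### B. Number of roots near the imaginary axis

**Lemma 6.** Fix $C_0$. Uniformly over meshes, at most $N+o(N)$ roots satisfy $|s|\le C_0N$ and $|\operatorname{Re}s|\le1/N$.

*Proof.* By (3), the response of the delay model from rest satisfies $|K_1\hat u(t)|^2\le\|k\|^2\int_0^tU^2$. The impulse response of $Z$ therefore has $L^2$ norm at most $\|k\|$.

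The function
$$f(s)=\frac{\Delta(s)}{P(s+2)(s+2)^n}$$
is bounded and analytic on $\operatorname{Re}s\ge-1$. On the boundary line, $|P(s+2)|=|P(-s)|\ge|P(s)|$, because $P$ is real and Hurwitz. The function $\tilde Z(s)=Z(s)P(s)/P(-s)$ lies in the Hardy space $H^2$ of the left half-plane, and $|\tilde Z|=|Z|$ on the imaginary axis. Its $L^2$ norm on $\operatorname{Re}s=-1$ is thus bounded independently of the mesh. On that line, (4) gives
$$|f|\le1+C/|s+2|+C|\tilde Z|.$$

Put $L=N^{3/2}$. By the Cauchy–Schwarz inequality, the Poisson integral of $\log|f|$ at $L$ is at most $CL^{-1/2}$. Also, $|Z(L)|\le CL^{-1/2}$ and $|P(L+2)/P(L)|\le(1+2/L)^N$. Hence $\log|f(L)|\ge-2N/L-CL^{-1/2}$.

The Poisson–Jensen inequality, applied to the roots $s_j$ with $\operatorname{Re}s_j>-1$, now gives
$$\sum_j\frac12\log\Big(1+\frac{4(L+1)(1+\operatorname{Re}s_j)}{|L-s_j|^2}\Big)\le\frac{2N}L+CL^{-1/2}.$$
All terms are positive, and each root in the stated region contributes $(2+o(1))/L$. Since $L^{1/2}=o(N)$, the lemma follows. ∎
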